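# A Critical Class Size for Truthful Differentially Private Cell Suppression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A truthful anonymization algorithm may remove records and suppress cells, but it may not alter or invent values. We study how much such an algorithm must lose, relative to the best $k$-anonymization of its input, in order to satisfy $(\epsilon,\delta)$-differential privacy. We count retained cells and call the worst-case expected loss, in records per $k$ input records, the *price*. Consider datasets with $m$ attributes and at most $n$ records, where $m$ is large, $1/m\le\epsilon\le1$ and $m^8\le n\le1/\delta\le\exp(m^{1/4})$. We show that the price has a transition at $k^*=m\ln n/(\epsilon\ln m)$. Up to a small constant multiple of $k^*$, it is $\Theta(\min\{k,m/\epsilon\})$. Beyond this point it is $O((me^{-\Omega(k/k^*)}+\sqrt m)/\epsilon)$. For $m^{0.1}k^*\le k\le n$ it is $\Theta(\ln(1/\delta)/\epsilon)$, which is the cost of truthfully releasing a single count. The lower bounds apply to all truthful mechanisms. The upper bounds are attained by a mechanism which is not computationally efficient.

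**Keywords:** Differential privacy, $k$-anonymity, cell suppression, lower bounds, sample compression.

## 1 Introduction

Data custodians are often asked to release records which are both protected and correct. Syntactic models such as $k$-anonymity meet the second demand, because they can be satisfied by withholding information. Differential privacy gives much stronger protection, but is usually implemented by perturbing values.

Li et al. showed that the two approaches are compatible: sampling, generalizing and removing rare records is differentially private [12]. Bild et al. developed this observation into the SafePub algorithm, which also searches for a good generalization scheme [3]. They measured its output against optimal $k$-anonymization, found a considerable gap, and left high-dimensional data to future work.

Part of this gap is specific to sampling. Two other parts appear unavoidable. First, a truthful mechanism has to understate the sizes of equivalence classes, which costs about $\ln(1/\delta)/\epsilon$ records per count. Second, it has to decide which of the $m$ attributes to suppress. There are $2^m$ options, so private selection suggests a cost of about $m/\epsilon$ records for each decision. Under local recoding, each class needs its own decision.

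### 1.1 Contributions and Outline

We show that, for cell suppression, the second cost is unavoidable up to a critical class size and disappears beyond it. Under the parameter assumptions in the abstract, we determine this size up to a constant factor:

$$k^*=\frac m\epsilon\cdot\frac{\ln n}{\ln m}.$$

The loss per class falls in absolute terms, from order $m/\epsilon$ to order $\ln(1/\delta)/\epsilon$. No assumption is made about the distribution of the data.

The upper bound rests on a dichotomy. Either many records of a class agree on several of its suppressed attributes, or a few of its records nearly determine which attributes are suppressed. In the first case, splitting the class recovers enough cells to pay for the selection. In the second case, the selection has a short description, and we show how to make such selections cheap.

The lower bound uses a dataset in which splitting recovers very little, while about $m/\epsilon$ records per class can only be retained by violating privacy. It holds even if the mechanism uses a different scheme for every output record.

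Section 2 gives definitions and Section 3 states the main theorem. Sections 4 to 6 describe the mechanism. Section 7 derives the upper and lower bounds, with the longer proofs in the appendix. Sections 8 to 10 discuss related work, limitations and open questions.

## 2 Background and Preliminaries

### 2.1 Datasets and Transformations

A dataset $D$ is a finite multiset of records from $\Omega_1\times\dots\times\Omega_m$. The domains are arbitrary finite sets with at least two values each, which we call 0 and 1. We write $[m]=\{1,\dots,m\}$.

A *pattern* $p$ is a record in which some cells may be replaced by $*$. Its *scheme* is the set $S\subseteq[m]$ of attributes which are not suppressed. It *matches* the records which agree with it on $S$.

A *table* $Y$ is a multiset of patterns. It is *truthful* for $D$ if its elements can be mapped injectively to records of $D$ which they match. The records assigned to the copies of one pattern form a *class*. The table is *$k$-anonymous* if every pattern in it occurs at least $k$ times. A mechanism is truthful if its output is always truthful for its input.

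### 2.2 Quality and Price

A pattern with scheme $S$ has quality $q(p)=|S|/m$, and $q(Y)=\sum_{p\in Y}q(p)$. This is the Generalization Intensity model of [3] for hierarchies of height one, expressed as retained information. Let $\mathrm{OPT}_k(D)$ be the highest quality of a $k$-anonymous table which is truthful for $D$.

**Definition 1 (Price).** For given domains and parameters $n,\epsilon,\delta$, we define

$$\pi(k):=\inf_{\mathcal M}\ \max_{1\le|D|\le n}\ \frac{k}{|D|}\Big(\mathrm{OPT}_k(D)-\mathbb E\,q(\mathcal M(D))\Big),$$

where $\mathcal M$ ranges over all truthful $(\epsilon,\delta)$-differentially private mechanisms.

Since a $k$-anonymous table has at most $|D|/k$ classes, $\pi(k)$ can be read as a loss per class. The parameter $k$ only specifies the benchmark. The output of $\mathcal M$ may contain smaller classes.

### 2.3 Differential Privacy

As in [12], $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $P[\mathcal M(D)\in\mathcal E]\le e^\epsilon P[\mathcal M(D')\in\mathcal E]+\delta$ for all events $\mathcal E$ and all $D,D'$ which differ by adding or removing one record. We use two standard facts [7]. The parameters add up under adaptive composition. If $D$ and $D'$ differ by $j$ records, then

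$$P[\mathcal M(D)\in\mathcal E]\le e^{\epsilon j}\big(P[\mathcal M(D')\in\mathcal E]+j\delta\big).\tag{1}$$

We also need two well-known properties of the exponential mechanism [13].

**Lemma 1.** *Let $x$ be drawn from a fixed finite set with probability proportional to $e^{\eta s(D,x)}$, where $\eta>0$.*

*(i) If adding a record increases every score by an amount in $[0,\Delta]$, the draw is $(\eta\Delta,0)$-differentially private.*

*(ii) Every real function $f$ satisfies*

$$\mathbb Ef(x)\ge\max_z s(D,z)-\frac1\eta\ln\sum_z e^{\eta(s(D,z)-f(z))}.$$

*Proof.* For (i), each weight and the sum of all weights grow by factors in $[1,e^{\eta\Delta}]$. For (ii), let $s^*$ be the maximal score. The sum of the weights is at least $e^{\eta s^*}$, so $\mathbb Ee^{\eta(s^*-f(x))}\le\sum_ze^{\eta(s(D,z)-f(z))}$. Now apply Jensen's inequality. □

## 3 Overview of the Approach

Our main result concerns the parameter range

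$$m\ge m_0,\qquad 1/m\le\epsilon\le1,\qquad m^8\le n\le1/\delta\le\exp(m^{1/4}),\tag{2}$$

where $m_0$ is a sufficiently large absolute constant. The condition $\delta\le1/n$ is the customary one.

**Theorem 2.** *There are absolute constants $c,A>0$ such that the following holds under (2), with $k^*=m\ln n/(\epsilon\ln m)$.*

*(a) If $1\le k\le ck^*$, then $c\min\{k,m/\epsilon\}\le\pi(k)\le A\min\{k,m/\epsilon\}$.*

*(b) For every $k$, we have $\pi(k)\le\frac A\epsilon\big(me^{-ck/k^*}+\sqrt m\big)$.*

*(c) If $k\ge Ak^*\ln^2m$, then $\pi(k)\le\frac A\epsilon\big(\ln m\ln n+\ln(1/\delta)\big)$.*

*(d) If $0<\gamma\le1$ and $Am^\gamma k^*\ln^2m\le k\le n$, then $\frac c\epsilon\ln(1/\delta)\le\pi(k)\le\frac A{\gamma\epsilon}\ln(1/\delta)$.*

The mechanism itself does not need (2). Its parameters are $n\ge2$, $0<\epsilon\le1$, $0<\delta<1$ and an integer $b$ with $1\le b\le\ln(2n)$, which limits how finely a class is split. We set

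$$\eta=\epsilon/4,\qquad \ell=\ln(2n),\qquad T=\lceil\ln(1/\delta)/\eta\rceil,\qquad \tau=3T+\ln(2^bn)/\eta.$$

Note that $\ell>1$ and $\eta\tau\le3\ln(2n/\delta)$. The mechanism has three steps:

1. Select a set $F$ of *frames*. Each frame is a small family of schemes.
2. Select a set $Q$ of patterns whose schemes belong to these frames.
3. Assign the records to the patterns in $Q$ and release reduced counts.

We describe the last step first.

## 4 Anonymization Operator

Given $Q$, the operator assigns each record to a matching pattern of highest quality, if there is one. Ties are broken by a fixed order. Let $N_p$ be the number of records assigned to $p$, and let $U(D,Q)=\sum_{p\in Q}N_pq(p)$.

For each $p\in Q$, the operator independently draws $Z_p\in\{0,\dots,2T\}$ with probabilities proportional to $e^{-\eta|z-T|}$. It outputs $N_p-Z_p$ copies of $p$ if this number is at least $T$, and no copies otherwise. This is a discrete form of the shifted and truncated noise of Bansal et al. [1].

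**Lemma 3.** *For fixed $Q$, the operator is truthful and $(\eta,\delta)$-differentially private. Its output is $T$-anonymous and has quality at least $U(D,Q)-3T|Q^+|$, where $Q^+$ consists of the patterns in $Q$ which match some record of $D$.*

*Proof.* Truthfulness follows from $Z_p\ge0$. An additional record changes at most one count, by one. The two distributions of the noisy count differ by a factor of at most $e^\eta$ on their common support. Each has one further point, of mass at most $e^{-\eta T}\le\delta$. Finally, each count is reduced by at most $3T$, and $N_p=0$ outside $Q^+$. □

## 5 Quality Assessment

### 5.1 Scores for Patterns

**Definition 2.** A *frame* is a pair $(S,J)$ of disjoint subsets of $[m]$. We deal the elements of $J$, in increasing order, cyclically into $b$ possibly empty *blocks* $J_1,\dots,J_b$. The schemes of the frame are the sets $S\cup\bigcup_{i\in I}J_i$ for $I\subseteq[b]$.

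For a set $F$ of frames, let $\mathcal P(F)$ be the set of all patterns whose scheme belongs to a frame in $F$. We define

$$\mathit{pat}(D,Q):=U(D,Q)-\tau|Q|,\qquad V(D,F):=\max_{Q\subseteq\mathcal P(F)}\mathit{pat}(D,Q).$$

### 5.2 Description Lengths

We charge a scheme for the length of a description which may refer to records. Let $\kappa(x)=\ln\big(2^{x+1}\binom mx\big)$, so that

$$\sum_{E\subseteq[m]}e^{-\kappa(|E|)}\le1.\tag{3}$$

**Definition 3.** A *witness* for $S$ in a dataset $C$ is a sequence of $s\ge1$ records of $C$, with repetitions allowed, which agree on $S$. Let $E$ be the set of attributes outside $S$ on which they also all agree. The *length* of the witness is $s\ell+\kappa(|E|)$. We let $L(S\mid C)$ be the minimum of $m$ and the lengths of all witnesses.

Clearly $0\le L(S\mid C)\le m$, and $L(S\mid C)$ cannot increase when $C$ grows.

**Lemma 4.** *If $|D|\le n$, then $\sum_{S\subseteq[m]}e^{-L(S\mid D)}\le2$.*

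*Proof.* The schemes with $L(S\mid D)=m$ contribute at most $2^me^{-m}\le1$. Every other scheme is determined by a shortest witness and its set $E$. By (3), these schemes contribute at most $\sum_{s\ge1}n^s(2n)^{-s}=1$. □

A single record can change $L$ substantially. We therefore use the robust version

$$L^*(S\mid C):=\max_{C'\subseteq C}\big(L(S\mid C')-\eta|C\setminus C'|\big).$$

It satisfies $L(S\mid C)\le L^*(S\mid C)\le m$. Adding a record to $C$ decreases $L^*$ by at most $\eta$, because the previous maximizer remains available.

### 5.3 Scores for Frames

**Definition 4.** For a set $F$ of frames, let

$$W(D,F):=\min\sum_{(S,J)\in F}\Big(L^*(S\mid C_{S,J})+\kappa(|J|)+1\Big),$$

where the minimum ranges over all choices of pairwise disjoint, possibly empty, submultisets $C_{S,J}$ of $D$. The score of $F$ is $\mathit{fr}(D,F):=V(D,F)-W(D,F)/\eta$.

Disjointness ensures that a record helps to describe only one frame.

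**Lemma 5.** *Adding a record increases $\mathit{pat}$ by an amount in $[0,1]$ and $\mathit{fr}$ by an amount in $[0,2]$.*

*Proof.* The functions $U$, $\mathit{pat}$ and $V$ increase by amounts in $[0,1]$. The function $W$ cannot increase, since the new record need not be used. It decreases by at most $\eta$, since deleting the new record from an optimal choice raises at most one summand, by at most $\eta$. □

## 6 Search Strategy

The mechanism draws $F$ from all sets of frames, with probability proportional to $e^{\eta\,\mathit{fr}(D,F)}$. It then draws $Q$ from all subsets of $\mathcal P(F)$, with probability proportional to $e^{\eta\,\mathit{pat}(D,Q)}$, and applies the anonymization operator. We denote it by $\mathcal M_b$.

**Theorem 6.** *On datasets of any size, $\mathcal M_b$ is truthful and $(\epsilon,\delta)$-differentially private, and its output is $T$-anonymous. If $|D|\le n$, then*

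$$\mathbb E\,q(\mathcal M_b(D))\ge\max_F\mathit{fr}(D,F)-2/\eta.$$

*Proof.* By Lemmas 1, 3 and 5, the three steps have privacy parameters $(2\eta,0)$, $(\eta,0)$ and $(\eta,\delta)$. Composition and Lemma 3 give the first statement.

Fix $F$. We have $\mathit{pat}(D,Q)=\mathit{pat}(D,Q^+)-\tau|Q\setminus Q^+|$. Hence $Q^+$ is distributed proportionally to $e^{\eta\,\mathit{pat}(D,Q^+)}$, and its maximal score is $V(D,F)$. At most $2^bn|F|$ patterns in $\mathcal P(F)$ match a record. With $f(Q^+)=U(D,Q^+)-3T|Q^+|$, the sum in Lemma 1(ii) is

$$\sum_{Q^+}(2^bn)^{-|Q^+|}\le\Big(1+\frac1{2^bn}\Big)^{2^bn|F|}\le e^{|F|}.$$

By Lemma 3, the expected quality given $F$ is at least $V(D,F)-|F|/\eta$.

We now apply Lemma 1(ii) to the first step, with this expression as $f(F)$. Since $L^*(S\mid C)\ge L(S\mid D)$ for $C\subseteq D$, the relevant sum is

$$\sum_Fe^{|F|-W(D,F)}\le\prod_{(S,J)}\Big(1+e^{-L(S\mid D)-\kappa(|J|)}\Big)\le e^2,$$

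where we used (3) and Lemma 4. □

## 7 Analytical Evaluation

### 7.1 Upper Bounds

It remains to find a set of frames with a high score. We do this class by class. Define

$$\varphi(K):=\frac4\epsilon\Big(8m\exp\Big(-\frac{\epsilon bK}{128\,m\ell}\Big)+15\,\ell\ln(em)+3\cdot2^b\ln\frac{2n}\delta\Big),$$

$$\varphi_\gamma:=\frac4\epsilon\Big(\frac{8\ell}\gamma+3\cdot2^b\ln\frac{2n}\delta\Big).$$

For $0<\gamma\le1$, we call a class size $K$ *$\gamma$-large* if $K\ge256\,m^{1+\gamma}\ell\ln(em)/\epsilon$.

**Lemma 7.** *Let $C$ consist of $K\ge1$ records matched by a pattern $p$ with scheme $S$. There are a frame $(S,J)$ and a set $Q_C\subseteq\mathcal P(\{(S,J)\})$ such that*

$$\mathit{pat}(C,Q_C)-\frac{L^*(S\mid C)+\kappa(|J|)+1}{\eta}\ \ge\ Kq(p)-\varphi(K)+\frac2\eta.$$

*If $K$ is $\gamma$-large, the statement also holds with $\varphi_\gamma$ in place of $\varphi(K)$.*

This lemma is the dichotomy described in Section 1.1. Its proof is in Appendix A.

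**Theorem 8.** *Let $n\ge2$, $0<\epsilon\le1$, $0<\delta<1$ and $1\le b\le\ell$. For every $D$ with $|D|\le n$ and every truthful table $Y$ with class sizes $K_1,K_2,\dots$, we have*

$$\mathbb E\,q(\mathcal M_b(D))\ge q(Y)-\sum_i\varphi(K_i).$$

*For each $\gamma$-large $K_i$, the summand may be replaced by $\varphi_\gamma$. In particular, $\pi(k)\le\varphi(k)$, and $\pi(k)\le\varphi_\gamma$ if $k$ is $\gamma$-large.*

*Proof.* We may assume that $Y$ is not empty. Apply Lemma 7 to each class $C$. Let $F$ be the set of resulting frames and $Q$ the union of the sets $Q_C$. The classes are disjoint, so

$$V(D,F)\ge\mathit{pat}(D,Q)\ge\sum_C\mathit{pat}(C,Q_C).$$

To bound $W(D,F)$, give each frame one of the classes which produced it. The summands of $W$ are nonnegative, so coinciding frames only help. Summing the inequalities of Lemma 7 yields $\mathit{fr}(D,F)\ge q(Y)-\sum_i\varphi(K_i)+2/\eta$, and likewise with $\varphi_\gamma$. Now apply Theorem 6.

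The bounds on $\pi(k)$ follow because $\varphi$ is decreasing and a $k$-anonymous table has at most $|D|/k$ classes. □

Theorem 8 extends to generalization hierarchies of a common height $H$, where a cell on level $i$ has quality $(1-i/H)/m$. Replace each attribute by $H$ attributes which hold its values on levels $0,\dots,H-1$, and run the mechanism with $mH$ in place of $m$. Every generalized record corresponds to a pattern of equal quality. Conversely, reporting the lowest unsuppressed level of each attribute turns an output pattern into a generalized record of at least the same quality.

### 7.2 Lower Bounds

**Theorem 9.** *Under (2), if $1\le k\le10^{-5}k^*$, then $\pi(k)\ge10^{-5}\min\{k,m/\epsilon\}$.*

The proof uses a random binary dataset. In what follows, $o(1)$ refers to $m\to\infty$, uniformly under the assumptions of the theorem. Set

$$t=\lfloor\tfrac12\log_2n\rfloor,\quad N=2^t,\quad v=\lfloor m/(2t)\rfloor,\quad a=\lfloor v/10\rfloor,\quad g=\lfloor t/\epsilon\rfloor,\quad h=ag.$$

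The assumptions imply

$$4\log_2m-1\le t\le m^{1/4},\quad t\ge0.7\ln n,\quad k\le m^3,\quad (1-o(1))\frac m{20\epsilon}\le h\le\frac m{20\epsilon}.\tag{4}$$

Choose $t$ disjoint *segments* of $2v$ attributes each. A *light* record has a 1 at one uniformly random position in each segment. A *heavy* record has a 1 at ten uniformly random positions in each segment, drawn with replacement. All other cells are 0, and all choices are independent.

The dataset $D$ consists of $80kN$ light records and of $g$ copies of each of $aN$ heavy records. Its size is

$$|D|=N(80k+h)\le81m^3N\le81m^3\sqrt n\le n.$$

A $k$-anonymization can retain half of the cells of most heavy records, using light records to fill their classes. A private mechanism can neither do the same nor make up the difference on the light records. The following lemmas, proved in Appendix B, make this precise.

**Lemma 10.** $\mathbb E\,\mathrm{OPT}_k(D)\ge N\big(40k+\tfrac5{12}h-\tfrac12\big)$.

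**Lemma 11.** *Every truthful $(\epsilon,\delta)$-differentially private $\mathcal M$ satisfies*

$$\mathbb E\,q(\mathcal M(D))\le N\Big(40k+\frac{240\,k\ln m}t+\big(\tfrac14+o(1)\big)h\Big).$$

*Proof of Theorem 9.* From $k\le10^{-5}k^*$ and (4) we obtain $240k\ln m/t\le0.0035\,m/\epsilon$. The difference between the two expectations is therefore at least

$$N\Big(\frac1{120}-0.0035-o(1)\Big)\frac m\epsilon\ \ge\ \frac{Nm}{250\,\epsilon}.$$

For every mechanism, some realization of $D$ has at least this difference. Since $|D|\le81N\max\{k,m/\epsilon\}$, multiplying by $k/|D|$ gives $\pi(k)\ge\min\{k,m/\epsilon\}/20250$. □

The remaining lower bound is the standard argument for counts, which also underlies partition selection [5].

**Lemma 12.** *Under (2), if $\ln(1/\delta)/\epsilon\le k\le n$, then $\pi(k)\ge\ln(1/\delta)/(8\epsilon)$.*

*Proof.* Let $D$ consist of $k$ identical records, so that $\mathrm{OPT}_k(D)=k$. Put $j=\lfloor\ln(1/\delta)/(2\epsilon)\rfloor$. After removing $j$ records, a truthful output cannot have more than $k-j$ elements. By (1), this event has probability at most $je^{\epsilon j}\delta\le j\sqrt\delta\le1/2$ on $D$. The expected loss is thus at least $j/2$. □

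### 7.3 Proof of Theorem 2

Under (2) we have $\ell\le2\ln n$ and $\ln(2n/\delta)\le3\ln(1/\delta)\le3m^{1/4}$.

For (b), use Theorem 8 with $b=\lfloor\frac14\log_2m\rfloor$, which lies between $\frac14\ln m$ and $\ell$. The exponential factor in $\varphi(k)$ is at most $\exp(-k/(1024k^*))$, and the other two terms in the parentheses are $O(\sqrt m)$.

Part (a) follows from (b), the trivial bound $\pi(k)\le k$, and Theorem 9.

For (c), take $b=1$. If $k\ge256k^*\ln^2m$, the exponential factor is at most $1/m$.

For (d), again take $b=1$. If $A\ge1024$, then $k$ is $\gamma$-large, and $\varphi_\gamma=O(\ln(1/\delta)/(\gamma\epsilon))$. Lemma 12 gives the lower bound. □

## 8 Related Work

The mechanisms of Li et al. [12] and Bild et al. [3] keep each record with probability at most $1-e^{-\epsilon}$. On $k$ identical records they therefore lose at least $e^{-\epsilon}k$ records in expectation, so their loss per class grows with $k$. Gehrke et al. derived privacy guarantees for a wider class of mechanisms preceded by sampling [10]. Miranda-Pascual et al. studied the adverse effects of sampling and suppression as preprocessing steps [14]. Epasto et al. proved that private releases of sparse binary matrices cannot stay close to the input unless $\epsilon$ is large [8]. Their benchmark is the input itself, whereas ours is its best $k$-anonymization.

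The closest earlier result on avoiding the cost of selection is the large margin mechanism of Chaudhuri et al. [4]. Its error is logarithmic in the number of near-optimal candidates. That number may be exponential in $m$ here, and Theorem 8 needs no bound on it. Lower bounds for private selection [4, 16] concern algorithms which must return nearly best candidates. They do not directly give Theorem 9, because an anonymization algorithm may use many schemes and offset losses on some records by gains on others. Theorem 2 shows that this freedom changes the answer above $k^*$.

Several of our tools are taken from earlier work. Releasing counts by removing records is studied by Bansal et al. [1]. Choosing patterns with an opening cost is a form of facility location, whose private version was studied by Gupta et al. [11]. Description length penalties go back to work such as [2], and witnesses are sample compression schemes with side information [9]. The passage from $L$ to $L^*$ is an additive analogue of the smooth upper bounds of Nissim et al. [15]. Lemma 11 uses the principle that a private output cannot fit independent random records much better than chance [6]. To our knowledge, the transition at $k^*$, the dichotomy in Lemma 7 and the construction behind Theorem 9 are new.

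## 9 Summary and Discussion

We have determined how closely truthful differentially private cell suppression can approach optimal $k$-anonymization in the range (2). For $k\le\min\{ck^*,m/\epsilon\}$, every mechanism falls behind by a constant fraction of all cells on some dataset. No refinement of the sampling, the score functions or the search in SafePub can avoid this. If $ck^*>m/\epsilon$, the loss per class then stays of order $m/\epsilon$ up to $ck^*$. It becomes $o(m/\epsilon)$ as soon as $m$ and $k/k^*$ tend to infinity.

These results concern what is possible in principle. The mechanism samples from very large sets, the constants have not been optimized, and we do not claim an improvement on the low-dimensional datasets evaluated in [3]. The guarantee concerns expected total quality, so individual records may be suppressed more heavily than in the benchmark. The output is $T$-anonymous with $T=\lceil4\ln(1/\delta)/\epsilon\rceil$, but it need not be $k$-anonymous.

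## 10 Future Work

Our bounds do not determine the price throughout the range between $ck^*$ and $m^\gamma k^*\ln^2m$. In particular, we do not know whether the decay in Theorem 2(b) is optimal, or whether the price drops abruptly at a constant multiple of $k^*$. It is also open whether an efficient mechanism can obtain similar guarantees relative to an efficient anonymization algorithm, and whether quality models such as Non-Uniform Entropy have a comparable transition.

## A Proof of Lemma 7

Let $\psi(x)=x\ln(em/x)$ for $0<x\le m$, with $\psi(0)=0$ and $\psi(x)=m$ for $x>m$. This function is nondecreasing and concave, and hence subadditive. We use three elementary facts:

- For integers $0\le x\le m$, we have $\kappa(x)\le1+2\psi(x)$, since $\ln\binom mx\le\psi(x)$ and $x\le\psi(x)$.
- For $x\ge1$, we have $\psi(x)\le x\ln(em)$.
- For $x,y\ge0$, we have $8\psi(x)-yx\le8me^{-y/8}$. The maximum is attained at $x=me^{-y/8}$.

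We will choose a record $r_0\in C$ and a set $J$ disjoint from $S$. The set $Q_C$ then consists of the restrictions of $r_0$ to the schemes of $(S,J)$. Each record of $C$ can use all blocks on which it agrees with $r_0$. Thus $U(C,Q_C)=Kq(p)+G$, with the gain

$$G=\frac1m\sum_{i=1}^b|J_i|\cdot\big|\{r\in C: r\text{ agrees with }r_0\text{ on }J_i\}\big|.$$

Put

$$y=\frac{\epsilon bK}{16m\ell},\qquad X=L^*(S\mid C)+\kappa(|J|)+1-\eta G.$$

Since $\eta\tau|Q_C|\le3\cdot2^b\ln(2n/\delta)$ and $\ell>1$, it suffices to achieve

$$X\le8me^{-y/8}+13\,\ell\ln(em)\tag{5}$$

in general, and $X\le6\ell/\gamma$ when $K$ is $\gamma$-large.

If $K<2m/\eta$, then $K$ is not $\gamma$-large and $y\le1/2$. The choice $J=\emptyset$ gives $X\le m+2$, which implies (5). From now on, let $K\ge2m/\eta$.

### A.1 Splitting or Describing a Class

Let $C'\subseteq C$ attain the maximum which defines $L^*(S\mid C)$. This maximum is nonnegative and $L\le m$, so $|C\setminus C'|\le m/\eta$. Therefore

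$$|C'|\ge K/2\qquad\text{and}\qquad L^*(S\mid C)\le L(S\mid C').$$

Fix any $r_0\in C'$. For $j\notin S$, let $d_j$ be the fraction of records in $C'$ which differ from $r_0$ in attribute $j$.

Append $s$ independent uniform records of $C'$ to $r_0$. The result is a witness for $S$, and $j$ belongs to its set $E$ with probability $(1-d_j)^s$. Hence there is a witness of $s+1$ records with

$$|E|\le\sum_{j\notin S}(1-d_j)^s.\tag{6}$$

Let $w$ be the largest positive integer such that at least $bw$ attributes $j\notin S$ satisfy $d_j\le1/(2w)$, and let $J$ consist of exactly $bw$ of them. If there is no such integer, put $w=0$ and $J=\emptyset$.

Each block has $w$ elements. By the union bound, at least half of $C'$ agrees with $r_0$ on any given block. It follows that

$$\eta G\ge\frac{\eta\,bwK}{4m}=yw\ell.\tag{7}$$

Next, put $\rho=(w+1)\ell$. We claim that

$$L(S\mid C')\le6\psi(\rho)+2\ell+1.$$

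For $\rho\ge m$ this follows from $L\le m$. Otherwise, take $s=\lceil2(w+1)\ln(m/\rho)\rceil$. By the maximality of $w$, fewer than $b(w+1)\le\rho$ attributes have $d_j\le1/(2(w+1))$. Every other attribute contributes at most $\rho/m$ to (6). There is thus a witness with $|E|\le2\rho$. Its length is at most

$$(s+1)\ell+1+2\psi(2\rho)\ \le\ 2\rho\ln(m/\rho)+2\ell+1+4\psi(\rho),$$

which proves the claim.

Since $|J|\le\rho$, we also have $\kappa(|J|)\le1+2\psi(\rho)$. Together, these bounds give

$$X\le8\psi(\rho)+2\ell+3-\eta G.\tag{8}$$

Using (7) and $\psi(\rho)\le\psi(w\ell)+\psi(\ell)$, we conclude

$$X\le\big(8\psi(w\ell)-yw\ell\big)+8\psi(\ell)+2\ell+3\le8me^{-y/8}+13\,\ell\ln(em).$$

This is (5).

### A.2 Large Classes

Suppose that $K$ is $\gamma$-large, so that $y\ge16\ln(em)$. There are three cases.

- If $w\ge1$, then $8\psi(\rho)\le16w\ell\ln(em)\le yw\ell$. By (7) and (8), $X\le2\ell+3$.
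- If $w=0$ and some $j\notin S$ has $1-d_j\ge m^{-\gamma}$, take $J=\{j\}$ instead. Inequality (8) still holds, because $|J|\le\rho=\ell$. Moreover, $\eta G\ge\eta Km^{-\gamma}/(2m)\ge32\,\ell\ln(em)\ge8\psi(\ell)$. Again, $X\le2\ell+3$.
- Otherwise, $J=\emptyset$ and $1-d_j<m^{-\gamma}$ for all $j\notin S$. With $s=\lceil1/\gamma\rceil$, the right side of (6) is less than 1. Some witness of $s+1$ records therefore has $E=\emptyset$, and $X\le(1/\gamma+2)\ell+3$.

In each case, $X\le6\ell/\gamma$. □

## B Proofs for the Lower Bound

### B.1 Quality of the Benchmark (Lemma 10)

Call $B\subseteq[m]$ a *half* if it consists of exactly $v$ attributes from each segment. A record *fits* $B$ if all its ones lie in $B$. The pattern which is $*$ on $B$ and 0 elsewhere matches these records and has quality at least $1/2$. A random light record fits a fixed half with probability $1/N$. The same probability applies to a fixed light record and a uniformly random half.

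Divide the light records into a *pool* and a *reserve* of $40kN$ records each. Divide the $aN$ heavy draws into $N$ batches of $a$ draws, so that each batch contains $h$ records including copies.

The ones of batch $i$ occupy at most $10a\le v$ positions in each segment. Extend these positions uniformly at random to a half $B_i$. By symmetry, $B_1,\dots,B_N$ are uniformly distributed. They are independent of each other and of the light records.

Process the batches in order. If at least $k$ unused pool records fit $B_i$, form a class from $k$ of them and the whole batch. Otherwise, remove the batch.

The number of pool records which fit $B_i$ is binomial with mean $40k$. By Chebyshev's inequality, it is below $20k$ with probability at most $1/10$. At most $kN$ pool records have been used earlier, and $B_i$ is independent of them. The expected number of used records which fit $B_i$ is therefore at most $k$. By Markov's inequality, it exceeds $19k$ with probability at most $1/19$. Each batch is thus retained with probability at least $1-1/10-1/19>5/6$.

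It remains to place the other light records. Fix a partition of each segment into two parts of size $v$. Choosing one part per segment gives $N$ halves, and every light record fits exactly one of them. Group the reserve and the unused pool records accordingly, and remove groups of size less than $k$.

The number of reserve records in a group is binomial with mean $40k$. A group is therefore removed with probability at most $40k/(39k)^2\le1/k$, and it then contains fewer than $k$ records. In expectation, at most $N$ light records are removed.

The resulting table is truthful and $k$-anonymous. Its expected quality is at least $\frac12\big(80kN-N+\frac56hN\big)$. □

### B.2 Quality of a Private Mechanism (Lemma 11)

For $0<\theta<1$, call a pattern *$\theta$-narrow* if it differs from 0 in at most $2vt\theta$ of the attributes in the segments. Suppressed cells count as different from 0.

Suppose that such a pattern has $z_i$ nonzero cells in segment $i$. It can only match a record whose ones lie in these cells. By the inequality of arithmetic and geometric means, it matches a random light record with probability at most

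$$\prod_{i=1}^t\frac{z_i}{2v}\le\theta^t.$$

For a random heavy record, the probability is at most $\theta^{10t}$.

A pattern which is not $\theta$-narrow has fewer than $m-2vt\theta$ zeros. If it matches a record of $D$, it has at most $10t$ other unsuppressed cells. Since $2vt\ge m-2t$, its quality is then at most

$$1-\theta+12t/m.\tag{9}$$

Call a record *$\theta$-exposed* if the output contains a $\theta$-narrow pattern which matches it. Consider one random draw $r$ in the construction of $D$. Set $(j,u)=(1,1)$ if it is light and $(j,u)=(g,10)$ if it is heavy. Let $D^-$ be $D$ without the $j$ copies from this draw.

The table $\mathcal M(D^-)$ is independent of $r$. By truthfulness, it has at most $|D|$ elements. We apply (1) for each fixed $r$ and $D^-$, average, and take a union bound over these elements. This gives

$$P[r\text{ is }\theta\text{-exposed in }\mathcal M(D)]\le e^{\epsilon j}\big(|D|\,\theta^{ut}+j\delta\big).\tag{10}$$

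The quality of a truthful table is at most the sum, over the input records, of the best quality of an output pattern which matches the record. By (9), the expected summand for $r$ is at most $1-\theta+12t/m$ plus the probability in (10).

**Light records.** Take $\theta=\frac12-\frac{2\ln m}t$, which is positive by (4). Then $\theta^t\le m^{-4}/N$, so (10) is at most $e(81/m+\delta)=O(1/m)$. Since $t\le m^{1/4}$, the expected summand is at most $\frac12+\frac{3\ln m}t$ for large $m$.

**Heavy records.** Take $\theta=3/4$. We have $\epsilon g\le t$, $g\le tm$, $|D|\le n<4^{t+1}$ and $\delta\le4^{-t}$. Hence (10) is at most

$$4\big(4e(3/4)^{10}\big)^t+tm(e/4)^t\ \le\ 4\cdot0.62^t+tm\,2^{-t/2}.$$

This is $o(1)$, because (4) gives $2^{-t/2}\le2m^{-2}$ and $t\le m^{1/4}$. The expected summand for each copy is therefore at most $\frac14+o(1)$.

Adding the bounds for the $80kN$ light records and the $hN$ heavy records proves the lemma. □
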